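\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{On Edgeworth Expansions for Stochastic Gradient Descent and the Allocation of Batch Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Edgeworth expansions of every order for the Polyak--Ruppert average of stochastic gradient descent, jointly with its batch means. They hold for smooth strongly convex problems in any fixed dimension and for all step sizes $at^{-r}$ with $1/2<r<1$. They need no Cram\'er condition, so the data may be discrete. From the expansion we obtain the leading coverage error of batch means confidence regions in closed form, for every allocation of batch sizes. After $T$ iterations, equal batches in general have an error of order at least $T^{-1/3}$, whatever $r$ is. We then show that interleaved, weighted batches reduce the error to $O(1/T)$ for every $r$. This uses one unmodified run and the usual $F$ quantile, and the cost in volume can be made arbitrarily small.
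\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) estimates a model parameter $x^*=\arg\min_{x\in\R^d}H(x)$ in a single pass over the data. Under regularity conditions, the average $\bar X_T$ of the first $T$ iterates satisfies
\[
\sqrt T(\bar X_T-x^*)\Rightarrow N(0,\Sigma),\qquad \Sigma=A^{-1}UA^{-1},
\]
where $A=\nabla^2H(x^*)$ and $U$ is the covariance of the stochastic gradient at $x^*$ \cite{PJ}. To obtain a confidence region, one either estimates $\Sigma$ \cite{Chen} or cancels it, as in simulation output analysis \cite{GI}. Zhu and Dong \cite{ZD} took the second route. They cut the path into a fixed number of batches, of possibly unequal sizes, and showed that a Hotelling-type region built from the batch means has the correct coverage in the limit.

The limit holds for every choice of batches, but the experiments in \cite{ZD} show that the choice matters. After $10^5$ iterations of one linear regression, a nominal $95\%$ region covers with frequency $0.975$, $0.938$ or $0.787$, depending on the batch sizes. Zhu and Dong select the sizes by a heuristic. To settle the question, one needs the terms that come after the central limit theorem.

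Existing theory does not supply them. Berry--Esseen bounds for SGD \cite{SZ,She} give an error of order $T^{1/2-r}+T^{r-1}$ for steps $at^{-r}$, and this order is attained in an example \cite{BNS}. These results do not determine the error that remains after cancellation. Edgeworth expansions for dependent sums \cite{GH} and for batching \cite{HL} assume a Cram\'er condition and a range of dependence that does not grow with the sample size. SGD remembers about $T^r$ steps, and its noise is discrete whenever it samples from a finite data set.

Our main contribution is an Edgeworth expansion of every order for SGD (Theorem \ref{th:edge}). It has two features that the general theory would not suggest. First, it proceeds in powers of $T^{-1/2}$, although the path contains only about $T^{1-r}$ nearly independent pieces. All slower terms come from the mean and the covariance. Second, it holds for lattice noise, where the expansion of an ordinary sample mean fails. The decrease of the step size removes the lattice effects.

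We use the expansion to answer the design question. Theorem \ref{th:cov} gives the leading coverage error for every allocation of consecutive batches. The model enters through three scalars. Theorem \ref{th:int} gives an arrangement of the batches whose coverage error is $O(1/T)$. To our knowledge, the earlier guarantees for SGD confidence regions are of order $T^{-1/2}$ at best.

\section{Batch means and their Edgeworth expansion}

Starting from a fixed $X_0$, let
\begin{equation}\label{eq:rec}
X_t=X_{t-1}-\gamma_tG(X_{t-1},\zeta_t),\qquad \gamma_t=at^{-r},\quad a>0,\quad 1/2<r<1,
\end{equation}
where $\E G(x,\zeta)=\nabla H(x)$.

\begin{assumption}\label{as:1}
There is $C_0>0$ such that $\nabla^2H(x)\succeq C_0I$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:2}
The $\zeta_t$ are i.i.d., and $G(\cdot,\zeta)$ is infinitely differentiable. The variables $|G(x^*,\zeta)|$ and $\sup_x|\nabla^kG(x,\zeta)|$, $k\ge1$, have finite moments of all orders. The matrix $U=\Cov G(x^*,\zeta)$ is positive definite.
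\end{assumption}

\begin{remark}
These assumptions are in force throughout. They require more smoothness than \cite{ZD}, and i.i.d.\ data, but they allow unbounded noise. They cover linear regression and ridge-penalized logistic regression with Gaussian covariates. They also cover sampling with replacement from a finite data set.
\end{remark}

We treat general weighted sums of the iterates. For deterministic weights $v(t)=(v_1(t),\dots,v_m(t))$, which may depend on $T$, put
\[
W_T=T^{-1/2}\Big(\sum_{t=1}^Tv_i(t)(X_t-x^*)\Big)_{1\le i\le m}\in\R^{md}.
\]
We require each coordinate to have a regular sequence of windows to itself. Precisely, the weights are \emph{admissible} if they are uniformly bounded and the following holds. There are $\lambda\in(r,\min\{1,3r-1\})$, integers $L\asymp T^\lambda$ and $P$ with $3L\le P=O(L)$, integers $t_i$, and fixed compact intervals $J_i\subset(0,1)$ of positive length, such that for large $T$
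\begin{equation}\label{eq:adm}
v(t)\text{ is the $i$th unit vector on }(s,s+3L]\quad\text{whenever } s\equiv t_i \!\!\pmod P\text{ and } s/T\in J_i .
\end{equation}
The plain average ($m=1$, $v\equiv1$) is admissible. So are the indicators of consecutive batches whose lengths are proportional to $T$.

Let $\mu_T$ and $\Omega_T$ be the mean and covariance of $W_T$. Let $\kappa_p(\omega)$ be the $p$th cumulant of $\omega\cdot W_T$, and let $\phi_\Omega$ be the $N(0,\Omega)$ density. The Edgeworth polynomials $p_{j,T}$ are defined by the formal identity
\[
\exp\Big(\sum_{p\ge3}z^{p-2}\,T^{p/2-1}\frac{\kappa_p(-\nabla)}{p!}\Big)\phi_{\Omega_T}
=\Big(1+\sum_{j\ge1}z^jp_{j,T}\Big)\phi_{\Omega_T}.
\]
The polynomial $p_{j,T}$ has the parity of $j$. Let $\mathcal C_k$ consist of the Borel sets that are convex, or whose boundary lies in the zero set of a nonzero polynomial of degree at most $k$.

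\begin{theorem}\label{th:edge}
For admissible weights and large $T$, the eigenvalues of $\Omega_T$ stay in a compact subset of $(0,\infty)$, and the coefficients of each $p_{j,T}$ are bounded. For all integers $K,k\ge1$,
\[
\sup_{E\in\mathcal C_k}\bigg|\P(W_T-\mu_T\in E)-\int_E\Big(1+\sum_{j=1}^{K-1}T^{-j/2}p_{j,T}(z)\Big)\phi_{\Omega_T}(z)\,dz\bigg|=O(T^{-K/2}).
\]
\end{theorem}

To describe the mean and covariance, define the matrix $\Lambda$ and the vector $\beta$ by
\[
A\Lambda+\Lambda A=U,\qquad \beta=-\tfrac12A^{-1}\nabla^3H(x^*)[\Lambda],
\]
where $\nabla^3H[\Lambda]$ has coordinates $\sum_{j,l}\Lambda_{jl}\,\partial_{ijl}H$.

\begin{corollary}\label{cor:be}
Over convex sets, the law of $\sqrt T(\bar X_T-x^*)$ is within $O(T^{-1/2})$ of $N(\mu_T,\Omega_T)$, where
\[
\mu_T=\frac{a\beta}{1-r}T^{1/2-r}+O\Big(\frac{\log T}{\sqrt T}\Big),\qquad
\Omega_T=\Sigma+\frac{T^{r-1}}aA^{-1}\Lambda A^{-1}+O(T^{2r-2}+T^{-r}).
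\]
Its distance from $N(0,\Sigma)$ has exact order $|\beta|T^{1/2-r}+T^{r-1}$ in every model.
\end{corollary}

We now define the confidence region. Fix $m>d$ and $0=c_0<c_1<\dots<c_m=1$, and put $w_i=c_i-c_{i-1}$. Let $\Xi_i$ be the average of $X_t$ over $c_{i-1}T<t\le c_iT$. Set
\[
\bar\Xi=\sum_iw_i\Xi_i,\qquad S=\sum_iw_i(\Xi_i-\bar\Xi)(\Xi_i-\bar\Xi)^\top .
\]
Apart from rounding, $\bar\Xi=\bar X_T$. Let $f$ be the density of the $F_{d,m-d}$ distribution and $\alpha$ its $(1-\delta)$-quantile. The region is
\begin{equation}\label{eq:R}
R_T=\Big\{x:\ \frac{m-d}{d}(\bar\Xi-x)^\top S^{-1}(\bar\Xi-x)\le\alpha\Big\},
\end{equation}
taken to be empty if $S$ is singular. For equal batches this is the region of \cite{ZD}. For unequal batches, \cite{ZD} uses an unweighted scatter matrix and a simulated quantile. With the weights $w_i$ in $S$, the quantile and the limiting volume are the same for all allocations. Formula \eqref{eq:gen} in the Appendix covers both versions.

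\section{Selection of the batch means parameters}

\subsection{Batch size}

The leading coverage error depends on the model only through
\[
\rho_1=\tr A^{-1},\qquad \rho_2=\tr(U^{-1}\Lambda),\qquad \rho_3=\beta^\top\Sigma^{-1}\beta .
\]

\begin{theorem}\label{th:cov}
For every fixed allocation,
\[
\P(x^*\in R_T)=1-\delta-\frac{\alpha f(\alpha)}{d(m-1)}\Big(\frac{C_1}{a}T^{r-1}+a^2C_2T^{1-2r}\Big)
+O\big(T^{2r-2}+T^{2-4r}+T^{-r}\log T\big),
\]
where
\begin{align*}
C_1&=2\rho_1\sum_{i=1}^m\frac{c_{i-1}^r}{w_i}+\rho_2\Big(m-\sum_{i=1}^m\frac{c_i^r+c_{i-1}^r}{w_i}\Big),\\
C_2&=\frac{\rho_3}{(1-r)^2}\Big(m-\sum_{i=1}^m\frac{(c_i^{1-r}-c_{i-1}^{1-r})^2}{w_i}\Big).
\end{align*}
\end{theorem}

The first term comes from the memory of the recursion, and the second from its bias. The formula simplifies when $AU=UA$. This holds in dimension one, for correctly specified likelihoods, and for homoscedastic least squares. Then $\Lambda=A^{-1}U/2$, so $\rho_2=\rho_1/2$ and
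\begin{equation}\label{eq:C1}
C_1=\frac{\rho_1}2\Big(m-\sum_{i=1}^m\frac{c_i^r-3c_{i-1}^r}{w_i}\Big).
\end{equation}

\begin{corollary}\label{cor:alloc}
Suppose that $AU=UA$.
\begin{enumerate}
\item[(a)] If $\beta\neq0$, equal batches undercover by an amount of exact order $T^{r-1}+T^{1-2r}$. The smallest such order is $T^{-1/3}$, at $r=2/3$.
\item[(b)] Keep $c_i=i/m$ for $i\ge2$. There is $c_1\in(0,1/m)$, depending only on $m$ and $r$, for which $C_1=0$. For $r=3/4$, this allocation has coverage error $O(T^{-1/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For equal batches, $C_1=m\rho_1\sum_{i<m}(i/m)^r>0$. The increments $c_i^{1-r}-c_{i-1}^{1-r}$ are positive and sum to one, so $C_2>0$ if $\beta\ne0$. This proves (a). As $c_1\downarrow0$, the expression \eqref{eq:C1} tends to $-\infty$, and (b) follows by continuity.
\end{proof}

\subsection{Number of batches}

Let $AU=UA$ again, and consider the coefficient $C_1$ for large $m$. Equal batches give $C_1\sim\rho_1m^2/(1+r)$. The memory term in Theorem \ref{th:cov} therefore grows linearly in $m$. The increasing sizes $c_i=(i/m)^{1/(1-r)}$ proposed in \cite{Chen,ZD} give $C_1\sim\rho_1(1-r)m^2$. For the region \eqref{eq:R}, that rule thus multiplies the memory term by about $1-r^2$ and leaves its order unchanged.

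\subsection{Interleaved batches}

Both terms can be removed if a batch need not be an interval. We deal short blocks of the path to the batches in rotation, so that all batches see the same step sizes. Gaps between the blocks remove the correlation. A signed weight removes the leading bias.

Take a smooth $g_0:\R\to[0,1]$, compactly supported in $(0,1)$ and equal to one on $[\eta,1-\eta]$. For $\eta,s\in(0,1/2)$, put
\[
g(u)=g_0(u)-s^{r-1}g_0(u/s),\qquad \varkappa=\int g^2\Big/\Big(\int g\Big)^2 .
\]
Then $\int g(u)u^{-r}du=0$, $\int g>0$, and $g=1$ on an interval. The subtracted term has $L^2$ norm at most $s^{r-1/2}$. Hence $\varkappa\to1$ as $\eta,s\to0$.

\begin{algorithm}[h]
\caption{A $100(1-\delta)\%$ confidence region from interleaved batches}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the path $X_1,\dots,X_T$, an integer $m>d$, the function $g$, and exponents $r<\lambda_0<\lambda<\min\{1,3r-1\}$.
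\STATE Put $b=\lceil T^\lambda\rceil$ and $b_0=\lceil T^{\lambda_0}\rceil$.
\STATE Let $\mathcal B_i$ consist of the times $t\le T$ with $kb+b_0<t\le(k+1)b$ for some $k\equiv i\pmod m$.
\STATE Compute $\Xi_i=\sum_{t\in\mathcal B_i}g(t/T)X_t\big/\sum_{t\in\mathcal B_i}g(t/T)$ for $i=1,\dots,m$.
\STATE \textbf{Output:} the region \eqref{eq:R} with $w_i=1/m$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:int}
For every $r\in(1/2,1)$, the region of Algorithm \ref{alg} satisfies
\[
\P(x^*\in R_T)=1-\delta+O(1/T).
\]
The vectors $\sqrt T(\Xi_i-x^*)$ converge jointly to independent $N(0,m\varkappa\Sigma)$ vectors. The limiting region is therefore that of equal consecutive batches, dilated by $\sqrt\varkappa$.
\end{theorem}

The algorithm keeps $m$ running sums, as ordinary batch means does. The theorem does not require $A$ and $U$ to commute.

\section{Comparison to other methods}

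Sectioning divides the budget among $m$ independent runs of length $T/m$ and applies \eqref{eq:R} to their averages. It covered poorly in the experiments of \cite{ZD}, while \cite{ZLWW} recommends it and bounds its coverage error. The expansion shows when each approach is better.

\begin{corollary}\label{cor:sec}
The coverage probability of sectioning is
\[
1-\delta-\frac{\alpha f(\alpha)}{d}\,\frac{a^2\rho_3}{(1-r)^2}\,m^{2r}T^{1-2r}+O(T^{2-4r}+T^{-r}\log T).
\]
\end{corollary}

Sectioning has no memory term, but its bias term is at least $m^{2r}$ times that of equal batches from one run. If $AU=UA$ and $\beta\ne0$, one long run is asymptotically more accurate for $r<2/3$, and independent runs are more accurate for $r>2/3$. Table \ref{tab} collects the orders.

\begin{table}[h]
\centering
\caption{Order of the coverage error when $AU=UA$ and $\beta\neq0$}\label{tab}
\begin{tabular}{l|c|c}\hline
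Method & Runs & Coverage error\\ \hline
Equal consecutive batches & $1$ & $\asymp T^{r-1}+T^{1-2r}$\\ \hline
Shortened first batch, $r=3/4$ & $1$ & $O(T^{-1/2})$\\ \hline
Sectioning & $m$ & $\asymp T^{1-2r}$\\ \hline
Interleaved batches & $1$ & $O(T^{-1})$\\ \hline
\end{tabular}
\end{table}

The multiplier bootstrap bounds of \cite{She} are of order $T^{-1/2}$ at best. They are non-asymptotic and need much less smoothness than we assume. Belomestny, Naumov and Samsonov \cite{BNS} identify the two leading terms of Corollary \ref{cor:be} in one scalar example, and our constants agree with theirs. They also show that $\Sigma$ cannot be estimated from the path faster than $T^{-(1-r)/2}$. Theorem \ref{th:int} shows that this limit does not carry over to coverage. Random scaling \cite{Lee} and the marginal batch means method of \cite{SS} are other cancellation methods, justified there by first-order limits.

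The closest earlier expansions that we know are Dippon's low-order expansions for scalar stochastic approximation \cite{Dip}, and the coverage expansions of He and Lam for batching outside SGD \cite{HL}. Several of our tools have precedents. The conditioning in Lemma \ref{lm:high} follows \cite{GH}. Unequal weights are known to suppress lattice effects for independent summands \cite{KS}, and our use of high-order differences is in the spirit of van der Corput's method. Lemma \ref{lm:cum} rests on the Bartlett identities for martingales \cite{Myk}, and Lemma \ref{lm:low} on Heinrich's factorization \cite{Hei}. Algorithm \ref{alg} combines spaced batches \cite{FGS}, interleaving as used for nonstationary time series \cite{HD}, and a single-run form of Richardson--Romberg extrapolation \cite{DDB}.

\section{Concluding remarks}

After exact centering and scaling, averaged SGD is Gaussian to the same order of accuracy as a mean of $T$ independent observations. The slow convergence of batch means coverage comes from the first two moments, and the arrangement of the batches can correct both.

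Our results are asymptotic, with $d$ and $m$ fixed. Algorithm \ref{alg} needs many blocks, each longer than the memory of the recursion. We have not studied numerically how large $T$ must be for its advantage to appear. We also do not claim that $T^{-1/2}$ is the best order attainable with consecutive batches. Markovian data, nonsmooth losses, and normalizers that depend on the whole partial sum process are not covered.

\appendix
\section{Appendix}

The proof of Theorem \ref{th:edge} has two steps. We first control moments and cumulants (Lemmas \ref{lm:mom}--\ref{lm:lin}). We then study the characteristic function at low and at high frequencies (Lemmas \ref{lm:low} and \ref{lm:high}). The coverage results follow.

Take $x^*=0$, and write $h=\nabla H$, $\xi_t=G(0,\zeta_t)$, $\gamma=T^{-r}$ and $\varepsilon=T^{r-1}$. The $L^p$ norm is $\|\cdot\|_p$. The symbol $O(T^{-\infty})$ means $O(T^{-K})$ for every $K$. Constants $c,C>0$ may depend on the orders of moments and derivatives, but not on time indices.

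For real $s\ge0$ and $t\in s+\{0,1,\dots\}$, let $X_{s,t}(x)$ be the result of running \eqref{eq:rec} from $x$ with steps $\gamma_{s+1},\dots,\gamma_t$. Put $\Gamma_{s,t}=\sum_{j=s+1}^t\gamma_j$ and $\Pi_{s,t}=\prod_{j=s+1}^t(I-\gamma_jA)$. We use the standard bounds
\begin{equation}\label{eq:sum}
|\Pi_{s,t}|\le Ce^{-c\Gamma_{s,t}},\qquad \sum_{t\ge s}e^{-c\Gamma_{s,t}}\le C/\gamma_s\quad(s\ge1).
\end{equation}
Since $1/t=o(\gamma_t)$, induction also gives
\begin{equation}\label{eq:chung}
0\le y_t\le(1-c\gamma_t)y_{t-1}+C\gamma_tt^{-q}\ \text{ for large }t\quad\Longrightarrow\quad y_t=O(t^{-q}).
\end{equation}

\begin{lemma}\label{lm:mom}
For all $p\ge2$ and $k\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $\sup_x\|\nabla^kX_{s,t}(x)\|_p\le Ce^{-c\Gamma_{s,t}}$.
\item[(b)] Both $X_t$ and $X_{s,t}(0)$ have $L^p$ norm $O(\sqrt{\gamma_t})$ and mean $O(\gamma_t)$. Moreover, $\E X_t=\gamma_t\beta+O(1/t)$.
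\item[(c)] Hold the data fixed and let $u$ vary in a compact subset of $(0,\infty)$. Then $\|\partial_u^kX_{uT,uT+j}(0)\|_p\le C$ for $0\le j\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be even. Suppose that a vector $y$ and a random vector $V$ satisfy $y\cdot\E V\ge C_0|y|^2$ and $\|V\|_p\le C(|y|+\sigma)$. The bound
\[
|y-z|^p\le|y|^p-p|y|^{p-2}y\cdot z+C(|y|^{p-2}|z|^2+|z|^p)
\]
and Young's inequality give, for small $\gamma_t$,
\begin{equation}\label{eq:step}
\E|y-\gamma_tV|^p\le(1-c\gamma_t)|y|^p+C\gamma_t(\gamma_t\sigma^2)^{p/2}.
\end{equation}
The boundedly many steps at which $\gamma_t$ is not small affect only constants. Taking $V=G(y,\zeta)$ and $\sigma=1$, and using \eqref{eq:chung}, proves the $L^p$ bounds in (b).

Taking $V=\nabla G(x,\zeta)y$ and $\sigma=0$ shows that multiplication by $I-\gamma_t\nabla G(X_{t-1},\zeta_t)$ contracts the $L^p$ norm of a vector determined by the past by a factor $1-c\gamma_t$. This is (a) for $k=1$. Higher derivatives in $x$, and derivatives in $u$, satisfy the same linear recursion with a forcing term $\gamma_tQ_t$.

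For derivatives in $x$, $Q_t$ is a sum of products of a derivative of $G$ with lower derivatives of the flow. By induction and H\"older's inequality, $\|Q_t\|_p\le Ce^{-c\Gamma_{s,t}}$, and (a) follows with a smaller $c$. For derivatives in $u$, note that $\partial_u^k\gamma_{uT+j}=O(\gamma_{uT+j})$. The same induction gives $\|Q_t\|_p\le C$, and (c) follows.

It remains to treat the mean. Let $m_n(t)=\E X_t^{\otimes n}$, and let $A_n$ be the $n$-fold Kronecker sum of $A$, which is positive definite. Since $h(x)-Ax=O(|x|^2)$, \eqref{eq:chung} gives $m_1(t)=O(\gamma_t)$. The same argument applies to $X_{s,t}(0)$. Taylor expansion of $h(x)$ and $\E G(x,\zeta)^{\otimes2}$ at zero now yields
\begin{align*}
m_3(t)&=(I-\gamma_tA_3)m_3(t-1)+O(\gamma_t^3),\\
m_2(t)&=(I-\gamma_tA_2)m_2(t-1)+\gamma_t^2U+O(\gamma_t|m_3(t-1)|+\gamma_t^3),\\
m_1(t)&=(I-\gamma_tA)m_1(t-1)-\tfrac12\gamma_t\nabla^3H(0)[m_2(t-1)]+O(\gamma_t|m_3(t-1)|+\gamma_t^3).
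\end{align*}
We have $\gamma_t^2=O(1/t)$ and $\gamma_{t-1}-\gamma_t=O(\gamma_t/t)$. Applying \eqref{eq:chung} three times gives $m_3(t)=O(\gamma_t^2)$, then $m_2(t)-\gamma_t\Lambda=O(1/t)$, and then $m_1(t)-\gamma_t\beta=O(1/t)$.
\end{proof}

The next lemma shows that the long memory does not enlarge the cumulants.

\begin{lemma}\label{lm:cum}
Let $\mathcal A$ be the vector space of arrays $Y=\sum_{t=0}^Tf_t(X_t)$, where the real functions $f_t$ may depend on $T$ and satisfy $|\nabla^kf_t(x)|\le C_k(1+|x|)^{C_k}$ for all $k\ge0$, uniformly in $t$ and $T$. Every joint cumulant of members of $\mathcal A$ is $O(T)$.
\end{lemma}

\begin{proof}
Put $V_t(x)=\sum_{n=t}^T\E f_n(X_{t,n}(x))$, and let $\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_t)$. By the Markov property,
\begin{equation}\label{eq:mart}
Y-\E Y=\sum_{t=1}^Td_t,\qquad d_t=V_t(X_t)-\E[V_t(X_t)\mid\mathcal F_{t-1}].
\end{equation}
Lemma \ref{lm:mom} and \eqref{eq:sum} show that $\gamma_t\nabla^kV_t$ grows at most polynomially for each $k\ge1$, uniformly in $t$ and $T$. For $k\ge2$, the conditional cumulant $\kappa_k(d_t\mid\mathcal F_{t-1})$ is the $k$th cumulant of
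\[
V_t(x-\gamma_tG(x,\zeta))-V_t(x)=-\int_0^1\gamma_t\nabla V_t\big(x-y\gamma_tG(x,\zeta)\big)\cdot G(x,\zeta)\,dy,
\]
evaluated at $x=X_{t-1}$. Hence $Y_k:=\sum_t\kappa_k(d_t\mid\mathcal F_{t-1})$ again belongs to $\mathcal A$.

By the definition of conditional cumulants and successive conditioning,
\[
\log\E\exp\Big(z(Y-\E Y)-\sum_{k\ge2}\frac{z^k}{k!}Y_k\Big)=0
\]
as a formal power series in $z$. For $p\ge2$, the coefficient of $z^p$ expresses the $p$th cumulant of $Y$ as a fixed linear combination of joint cumulants of $Y,Y_2,\dots,Y_p$ of order less than $p$. Expectations of members of $\mathcal A$ are $O(T)$. Induction on $p$ and polarization finish the proof.
\end{proof}

\begin{lemma}\label{lm:lin}
Let $X_t$ be the original chain, or the chain started from $0$ at any time $s$. Let $Y=\sum_tv_tX_t$ be a finite sum with bounded real weights, and put $\psi_t=\gamma_t\sum_{n\ge t}v_n\Pi_{t,n}$. Then
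\[
Y-\E Y=\sum_t(-\psi_t\xi_t+e_t),
\]
where the $e_t$ are martingale differences with $\|e_t\|_p\le C\sqrt{\gamma_t}$ and $|\E e_t\xi_t^\top|\le C\gamma_t$. Also,
\begin{equation}\label{eq:psi}
\psi_t^\infty:=\gamma_t\sum_{n\ge t}\Pi_{t,n}=A^{-1}+\frac ra\,t^{r-1}A^{-2}+O(t^{2r-2}).
\end{equation}
\end{lemma}

\begin{proof}
Use \eqref{eq:mart} with $V_t(x)=\sum_{n\ge t}v_n\E X_{t,n}(x)$. The matrix $B_t(x)=\gamma_t\nabla V_t(x)$ and all its derivatives are bounded. Taylor's formula gives
\[
d_t=-B_t(X_{t-1})\big(G(X_{t-1},\zeta_t)-h(X_{t-1})\big)+O(\gamma_t)\quad\text{in }L^p .
\]
Expand in $X_{t-1}$, whose mean and second moment are $O(\gamma_t)$. This gives
\[
\|d_t+B_t(0)\xi_t\|_p\le C\sqrt{\gamma_t},\qquad \E d_t\xi_t^\top=-B_t(0)U+O(\gamma_t).
\]
So it suffices to prove $B_t(0)=\psi_t+O(\gamma_t)$.

Write $x_n=X_{t,n}(0)$, $M_n=\nabla X_{t,n}(0)$ and $Q_n=M_n-\Pi_{t,n}$. Then
\[
Q_n=(I-\gamma_nA)Q_{n-1}-\gamma_n\big(\nabla h(x_{n-1})-A\big)M_{n-1}
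-\gamma_n\big(\nabla G(x_{n-1},\zeta_n)-\nabla h(x_{n-1})\big)M_{n-1}.
\]
The last term is a martingale difference. Solving the recursion and using Lemma \ref{lm:mom} gives $\|Q_n\|_2\le C\sqrt{\gamma_t}\,e^{-c\Gamma_{t,n}}$. Therefore
\[
\E[(\nabla h(x_n)-A)M_n]=\E[\nabla h(x_n)-A]\,\Pi_{t,n}+\E[(\nabla h(x_n)-A)Q_n]=O(\gamma_te^{-c\Gamma_{t,n}}).
\]
Taking expectations in the recursion now gives $|\E Q_n|\le C\gamma_te^{-c\Gamma_{t,n}}$. By \eqref{eq:sum}, $B_t(0)-\psi_t=\gamma_t\sum_nv_n\E Q_n=O(\gamma_t)$.

Finally, $y_t=\psi_t^\infty/\gamma_t$ solves $y_t=I+(I-\gamma_{t+1}A)y_{t+1}$. The sequence $\gamma_t^{-1}(A^{-1}+\frac ra t^{r-1}A^{-2})$ solves the same equation up to $O(t^{2r-2})$. Iterating the difference and using \eqref{eq:sum} proves \eqref{eq:psi}.
\end{proof}

We turn to the second step. Let $\varphi$ be the characteristic function of $W_T-\mu_T$. Given $L\asymp T^\lambda$ with $\lambda>r$, put $\tilde X_t=X_{t-L,t}(0)$ for $t>L$, and $\tilde X_t=X_t$ otherwise. Then $\tilde X_t$ depends only on the last $L$ observations. By Lemma \ref{lm:mom},
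\begin{equation}\label{eq:forget}
\max_{t\le T}\|X_t-\tilde X_t\|_p\le Ce^{-cL\gamma}=O(T^{-\infty}).
\end{equation}

\begin{lemma}\label{lm:low}
For every $K$ and all sufficiently large $q$, uniformly in $|\omega|\le\log T$,
\[
\varphi(\omega)=\exp\Big(\sum_{p=2}^q\frac{\mathrm i^p\kappa_p(\omega)}{p!}\Big)+O(T^{-K}).
\]
\end{lemma}

\begin{proof}
In this proof only, take $L=\lceil T^\lambda\rceil$ with $r<\lambda<1/(2-r)$. Project $W_T-\mu_T$ on a unit vector, replace $X_t$ by $\tilde X_t$, and group the terms into blocks of length $L$. The block sums $Y_1,\dots,Y_n$ are $1$-dependent. By Lemma \ref{lm:mom}(b),
\[
\|Y_j\|_p\le CT^{-1/2}L^{1-r/2}\le CT^{-2\eta}
\]
for some $\eta>0$ independent of $p$. Replace $Y_j$ by zero when $|Y_j|>T^{-\eta}$. Together, the two replacements change $\varphi(\omega)$ and each fixed cumulant by $O(T^{-\infty})$.

For complex $z$ with $|z|\le T^\eta/7$, put $y_j=e^{zY_j}-1$, so that $|y_j|\le1/6$. Let $Z_j=\E\prod_{l\le j}(1+y_l)$, with $Z_0=Z_{-1}=1$. Expand the product and sort its terms by the run of consecutive indices ending at $j$. By $1$-dependence,
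\[
Z_j=Z_{j-1}+\sum_{l=1}^j\E[y_j\cdots y_{j-l+1}]\,Z_{j-l-1}.
\]
Induction gives $|Z_j/Z_{j-1}-1|\le\sum_{l\ge1}3^{-l}=1/2$. Thus $\log Z_n$ is analytic in the disc and bounded by $T$. By Cauchy's estimate, its Taylor remainder after degree $q$ is $O(T(T^{-\eta}\log T)^{q+1})$ for $|z|\le\log T$. This is $O(T^{-K})$ for large $q$. The exponential in the statement is bounded by Lemma \ref{lm:cum}, and the claim follows.
\end{proof}

The next lemma replaces Cram\'er's condition. Its proof compares the effect of the same data at different places on the path. By \eqref{eq:psi}, that effect varies smoothly with the place and is not a polynomial in it, so it cannot stay close to a lattice.

\begin{lemma}\label{lm:high}
For admissible weights and every $B>0$, there is $c>0$ such that
\[
|\varphi(\omega)|\le\exp\big(-c\min\{|\omega|^2,T^c\}\big)+O(T^{-\infty})\qquad\text{uniformly in }|\omega|\le T^B.
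\]
\end{lemma}

\begin{proof}
Write $\omega=(\omega_1,\dots,\omega_m)$. Choose $i$ with $|\omega_i|\ge|\omega|/\sqrt m$, and put $\theta=\omega_i/\sqrt T$ and $J=J_i$. Let $\mathcal U$ be the grid of points $s/T$ in \eqref{eq:adm}. It has spacing $P/T$ and $N\asymp T/L$ points. Given $1\le\ell\le L$, mark the observations in positions $L+1,\dots,L+\ell$ of each window.

For real $u\in J$, define
\[
F(u)=\sum_{j=1}^{3L}X_{uT,uT+j}(0),
\]
using the same $3L$ observations for all $u$. Let $F'(u)$ be the same sum with the marked observations replaced by independent copies, and let $D(u)=F(u)-F'(u)$.

Replace $X_t$ by $\tilde X_t$ in $W_T$, and condition on the unmarked observations. The marked observations of the window $(s,s+3L]$ affect only the terms with $s+L<t\le s+3L$. Those terms depend only on observations in that window. The modulus of the conditional characteristic function is therefore a product of independent factors, one for each window. By \eqref{eq:forget}, the expected square of the factor at $u=s/T$ is $\E\cos(\theta\cdot D(u))+O(T^{-\infty})$. The Cauchy--Schwarz inequality gives
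\begin{equation}\label{eq:prod}
|\varphi(\omega)|\le e^{-\mathcal S/2}+O(T^{-\infty}),\qquad \mathcal S=\sum_{u\in\mathcal U}\E\big[1-\cos(\theta\cdot D(u))\big].
\end{equation}

Let $Z$ be the sum of the marked $\xi_j$, and $Z'$ the sum of their copies. At least $L$ steps follow each marked position. So, at those positions, the matrices $\psi_t$ for $F(u)$ equal $\psi_t^\infty+O(T^{-\infty})$. Lemma \ref{lm:lin} and Burkholder's inequality yield, uniformly on $J$,
\begin{align}
\|D(u)+A^{-1}(Z-Z')\|_p&\le C\big(\varepsilon\sqrt\ell+\sqrt{L\gamma}\big),\label{eq:D1}\\
\E[D(u)Z^\top]&=-\ell\Big(A^{-1}+\frac ra\,\varepsilon u^{r-1}A^{-2}\Big)U+O(\ell\varepsilon T^{-c}).\label{eq:D2}
\end{align}
For \eqref{eq:D2} we used that $F'$ is independent of $Z$, and that $\varepsilon$, $L/T$ and $\gamma/\varepsilon$ are all $O(T^{-c})$. Since $\lambda<3r-1$, we can fix $\nu$ with $\lambda-r<2\nu<2r-1$.

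\emph{Case 1: $0<|\theta|\le T^{-\nu}$.} Take $\ell=\min\{L,\lfloor c_*|\theta|^{-2}\rfloor\}$ for a small constant $c_*$. Then $L\gamma=o(\ell)$. By \eqref{eq:D1}, for large $T$,
\[
\E(\theta\cdot D)^2\ge c\ell|\theta|^2,\qquad \E(\theta\cdot D)^4\le C\ell^2|\theta|^4,
\]
with constants independent of $c_*$. Since $1-\cos y\ge y^2/2-y^4/24$, a small $c_*$ gives
\[
\mathcal S\ge cN\ell|\theta|^2\ge c\min\{|\omega|^2,N\}.
\]

\emph{Case 2: $T^{-\nu}<|\theta|\le T^B$.} Take $\ell=L$ and put $\sigma=\sqrt L(\varepsilon+\sqrt\gamma)$. Fix an integer $k$ with $(1-\lambda)k>B+2$, and a small $\eta>0$.

We first differentiate \eqref{eq:D1} and \eqref{eq:D2} in $u$. The Landau--Kolmogorov inequality on $J$ states that, for $n>k$,
\[
\sup\|y^{(k)}\|\le C\sup\|y\|+C(\sup\|y\|)^{1-k/n}(\sup\|y^{(n)}\|)^{k/n}.
\]
It holds for $L^p$-valued functions $y$ by duality. By Lemma \ref{lm:mom}(c), all derivatives of the error terms in \eqref{eq:D1} and \eqref{eq:D2} are $O(T^2)$. Taking $n$ large shows that $k$ differentiations cost only an arbitrarily small power of $T$. Thus
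\[
\|D^{(k)}(u)\|_p\le C\sigma T^\eta,\qquad
\E[D^{(k)}(u)Z^\top]=-L\varepsilon\Big(\frac ra(u^{r-1})^{(k)}A^{-2}U+o(1)\Big).
\]

Let $\Delta$ be the largest multiple of $P/T$ with $k\Delta\le|J|/2$ and $|\theta|\Delta^k\sigma\le T^{-2\eta}$. It is positive by the choice of $k$, so
\[
\Delta^k\ge c\min\{1,\ T^{-2\eta}/(|\theta|\sigma)\}.
\]
For $u$ in the left half of $J$, consider the $k$th difference
\[
Y=\sum_{l=0}^k(-1)^{k-l}\binom kl\theta\cdot D(u+l\Delta)=\int_{[0,\Delta]^k}\theta\cdot D^{(k)}(u+y_1+\dots+y_k)\,dy .
\]
We have $\|Y\|_p\le CT^{-\eta}$ for all $p$, and hence $\E[Y^2;|Y|>1]=O(T^{-\infty})$. The function $(u^{r-1})^{(k)}$ does not vanish on $J$, and $A^{-2}U$ is invertible. Therefore
\[
\|Y\|_2\ge|\E[YZ]|/\|Z\|_2\ge c|\theta|\Delta^k\varepsilon\sqrt L .
\]
Since $1-\cos y\ge y^2/3$ for $|y|\le1$, we obtain
\[
\E[1-\cos Y]\ge cL\varepsilon^2\min\{|\theta|^2,\ T^{-2\eta}\sigma^{-2}\}.
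\]

Subadditivity of $|\sin|$ and the Cauchy--Schwarz inequality give
\[
1-\cos Y\le4^k\sum_{l=0}^k\big(1-\cos(\theta\cdot D(u+l\Delta))\big).
\]
Sum over the grid points $u$ in the left half of $J$. Every $u+l\Delta$ lies in $\mathcal U$, and each point is counted at most $k+1$ times. Hence
\[
\mathcal S\ge c\min\{T^{2r-1-2\nu},\ T^{1-\lambda-2\eta},\ T^{3r-1-\lambda-2\eta}\}.
\]
All three exponents are positive for small $\eta$. Together with \eqref{eq:prod}, the two cases prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:edge}]
By Lemma \ref{lm:cum}, $\kappa_p(\omega)=O(T^{1-p/2}|\omega|^p)$ for $p\ge2$. In particular, all moments of $W_T-\mu_T$ are bounded. For $|\omega|=1$, Lemmas \ref{lm:low} and \ref{lm:high} give $e^{-\omega^\top\Omega_T\omega/2}\le e^{-c}+o(1)$. Thus $\Omega_T\succeq cI$, and the first two assertions follow.

Put $n=md$ and $\Psi=(1+\sum_{j=1}^KT^{-j/2}p_{j,T})\phi_{\Omega_T}$, which has one more term than the statement. Expanding the exponential in Lemma \ref{lm:low} shows that $\varphi$ and the Fourier transform of $\Psi$ differ by $O(T^{-(K+1)/2}\log^CT)$ on $|\omega|\le\log T$. By Lemma \ref{lm:high}, both are $O(T^{-\infty})$ on $\log T\le|\omega|\le T^B$, for every $B$.

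Let $\sigma=T^{-K-n}$ and $W'=W_T-\mu_T+\sigma\mathcal N$, where $\mathcal N$ is an independent standard normal vector. The factor $e^{-\sigma^2|\omega|^2/2}$ makes the frequencies $|\omega|>T/\sigma$ negligible. By Fourier inversion, the density of $W'$ is uniformly within $O(T^{-(K+1)/2}\log^CT)$ of $\Psi$. Outside the ball of radius $T^{1/(4n)}$, both have mass $O(T^{-\infty})$. Hence
\begin{equation}\label{eq:tv}
\sup_{E\text{ Borel}}\Big|\P(W'\in E)-\int_E\Psi\Big|=O(T^{-K/2}).
\end{equation}

We now remove the smoothing. If $|\mathcal N|\le T$ and exactly one of $W'$ and $W_T-\mu_T$ lies in $E$, then $W'$ is within $\sigma T$ of $\partial E$. For $E\in\mathcal C_k$ and $y\le R$, the $y$-neighborhood of $\partial E$ meets a ball of radius $R$ in volume at most $C_{k,n}yR^{n-1}$. This is classical for convex sets, and is Wongkew's theorem \cite{Won} for algebraic hypersurfaces. Take $y=\sigma T$ and $R=T$. By \eqref{eq:tv}, removing the smoothing costs $O(T^{-K/2}+\sigma T^n)=O(T^{-K/2})$. The last term of $\Psi$ has $L^1$ norm $O(T^{-K/2})$ and can be dropped.
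\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cov} and Corollary \ref{cor:be}]
We first compute two moments of $S_\tau=\sum_{t\le\tau}X_t$ for $\tau\asymp T$. Lemma \ref{lm:mom}(b) gives
\begin{equation}\label{eq:mean}
\E S_\tau=\frac{a\beta}{1-r}\tau^{1-r}+O(\log T).
\end{equation}
For $t\le\tau$, the matrices of Lemma \ref{lm:lin} are
\[
\psi_t^\tau=\psi_t^\infty-(\gamma_t/\gamma_\tau)\Pi_{t,\tau}(\psi_\tau^\infty-\gamma_\tau I).
\]
Put $y=\gamma_\tau(\tau-t)$. For $t\ge\tau/2$ we have $\gamma_t/\gamma_\tau=1+O(\varepsilon y)$, $\Gamma_{t,\tau}=y+O(\varepsilon y^2)$ and $\sum_{j=t+1}^\tau\gamma_j^2=O(\gamma y)$. So $(\gamma_t/\gamma_\tau)\Pi_{t,\tau}=e^{-yA}+O(\varepsilon e^{-cy})$. For $t<\tau/2$, both matrices are $O(T^{-\infty})$. By \eqref{eq:psi},
\[
\sum_{t\le\tau}\Big|\psi_t^\tau-\Big(A^{-1}+\frac ra\,t^{r-1}A^{-2}-A^{-1}e^{-\gamma_\tau(\tau-t)A}\Big)\Big|=O(T^{2r-1}).
\]
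Lemma \ref{lm:lin} gives $\Cov(S_\tau,S_{\tau'})=\sum_t\psi_t^\tau U\psi_t^{\tau'}+O(T^{1-r})$. We sum the geometric series, using $\Lambda=\int_0^\infty e^{-yA}Ue^{-yA}dy$. For $\tau'-\tau\asymp T$, and up to errors $O(T^{2r-1}+T^{1-r})$,
\begin{equation}\label{eq:covs}
\Cov(S_\tau)=\tau\Sigma+\frac{\tau^r}aA^{-1}\Lambda A^{-1},\qquad
\Cov(S_\tau,S_{\tau'})=\tau\Sigma+\frac{\tau^r}a\Sigma A^{-1}.
\end{equation}

Corollary \ref{cor:be} follows from \eqref{eq:mean}, \eqref{eq:covs} and Theorem \ref{th:edge} with $K=1$. For its last assertion, note that $\Lambda$ is positive definite. Also, the distance over convex sets between $N(\mu,\Omega)$ and $N(0,\Sigma)$ is comparable to $|\mu|+|\Omega-\Sigma|$ when this is small. Half-spaces give the lower bound, and total variation gives the upper bound.

Now put $N_i=\sqrt{Tw_i}\,\Sigma^{-1/2}\Xi_i$ and $N=(N_1,\dots,N_m)$. Its mean $\mu$ is $O(T^{1/2-r})$, and its covariance is $I+Q$ with $Q=O(\varepsilon)$. Non-coverage is the event $N\in\mathcal R$, for a fixed set $\mathcal R$ in some $\mathcal C_k$. This set has standard Gaussian measure $\delta$. It is invariant when one invertible matrix is applied to all the $N_i$. In particular, $\mathcal R=-\mathcal R$.

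Apply Theorem \ref{th:edge} with $K=2$. The polynomial $p_{1,T}$ is odd, so its contribution vanishes at $\mu=0$ and is $O(T^{-1/2}|\mu|)$ in general. The $N(\mu,I+Q)$ measure of $\mathcal R$ is smooth in $(\mu,Q)$ and even in $\mu$. Taylor's formula and rotation invariance give
\begin{equation}\label{eq:gen}
\P(N\in\mathcal R)=\delta+\sum_{i,j}q_{ij}\big(\E[N_i\cdot N_j]-d\,1_{i=j}\big)+O\big(|Q|^2+|\mu|^4+T^{-1/2}|\mu|+T^{-1}\big),
\end{equation}
where, for a standard normal $\mathcal N\in\R^{md}$,
\[
q_{ij}=\frac1{2d}\,\E\big[(\mathcal N_i\cdot\mathcal N_j-d\,1_{i=j})1_{\mathcal N\in\mathcal R}\big].
\]
Up to this point, the argument applies equally to the unweighted region of \cite{ZD}.

For the region \eqref{eq:R}, let $z=(\sqrt{w_1},\dots,\sqrt{w_m})^\top$. The set $\mathcal R$ is also invariant under orthogonal maps of the batch index that fix $z$. So $(q_{ij})=q'zz^\top+q''(I-zz^\top)$. Multiplying the variance in the direction $z$ by $1+y$ multiplies the $F$ statistic by $1+y$, which gives $d\,q'=\alpha f(\alpha)$. Multiplying all variances by $1+y$ changes nothing, which gives $q'+(m-1)q''=0$. Hence the sum in \eqref{eq:gen} equals
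\begin{equation}\label{eq:first}
\frac{\alpha f(\alpha)}{d(m-1)}\Big(m\,\E\Big|\sum_iz_iN_i\Big|^2-\sum_i\E|N_i|^2\Big).
\end{equation}
By \eqref{eq:mean} and \eqref{eq:covs}, up to $O(T^{2r-2}+T^{-r}\log T)$,
\[
\E|N_i|^2=d+\frac{T^{r-1}}a\,\frac{\rho_2(c_i^r+c_{i-1}^r)-2\rho_1c_{i-1}^r}{w_i}
+a^2\rho_3T^{1-2r}\frac{(c_i^{1-r}-c_{i-1}^{1-r})^2}{(1-r)^2w_i}.
\]
The same formula with endpoints $0$ and $1$ gives $\E|\sum_iz_iN_i|^2$. Substituting into \eqref{eq:first} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sec}]
The bound \eqref{eq:tv} passes to products, so Theorem \ref{th:edge} holds jointly for independent runs. Standardize the runs by their common exact covariance. Then \eqref{eq:gen} holds with $Q=0$, and all the $N_i$ have the same mean $\mu'$. By Corollary \ref{cor:be},
\[
|\mu'|^2=a^2\rho_3(1-r)^{-2}(T/m)^{1-2r}+O(T^{-r}\log T).
\]
The bracket in \eqref{eq:first} equals $m(m-1)|\mu'|^2$.
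\end{proof}

\begin{proof}[Proof of Theorem \ref{th:int}]
Let $v_i(t)=g(t/T)1_{t\in\mathcal B_i}$. These weights are admissible, with $L=\lfloor b/4\rfloor$, $P=mb$, and $J_i$ in the interior of $\{g=1\}$. For a smooth compactly supported function $F$, Poisson summation gives
\begin{equation}\label{eq:pois}
\Big|\sum_{k\in\mathbb Z}F(u_0+k\Delta)-\frac1\Delta\int F\Big|\le C_n\Delta^{n-1}\int|F^{(n)}|\qquad(n\ge2),
\end{equation}
uniformly in $u_0$. We use $\Delta=mb/T=O(T^{\lambda-1})$.

Each batch consists of $b-b_0$ residue classes modulo $mb$. Apply \eqref{eq:pois} to $g(u)$ and to $g(u)u^{-r}$ on each class. This gives
\[
\sum_tv_i(t)=\frac{T(b-b_0)}{mb}\int g+O(T^{-\infty}),\qquad \sum_tv_i(t)\gamma_t=O(T^{-\infty}).
\]
The weights vanish unless $t\asymp T$. Lemma \ref{lm:mom}(b) therefore gives $\mu_T=O(T^{-1/2})$.

Next, restart the recursion from $0$ at the beginning of every block. The first $b_0$ iterates of a block are discarded, so this changes $W_T$ by $O(T^{-\infty})$ in $L^2$. The block sums are now independent. The $k$th has the law of $Y(kb/T)$, where
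\[
Y(u)=\sum_{j=b_0+1}^bg(u+j/T)X_{uT,uT+j}(0).
\]
The function $u\mapsto\Cov Y(u)$ is supported in a fixed compact subset of $(0,1)$. All its derivatives are $O(T^2)$ by Lemma \ref{lm:mom}(c). By \eqref{eq:pois}, its sum over $k\equiv i\pmod m$ is the same for all $i$, up to $O(T^{-\infty})$. Hence
\[
\Omega_T=I_m\otimes\Sigma_T+O(T^{-\infty})
\]
for some matrix $\Sigma_T$. After a common linear standardization of the $\Xi_i$, formula \eqref{eq:gen} applies with $|\mu|=O(T^{-1/2})$ and $Q=O(T^{-\infty})$. The coverage error is thus $O(1/T)$.

It remains to identify the limit. For the weights $v_i$, the matrices of Lemma \ref{lm:lin} are bounded. They satisfy $\psi_t=v_i(t)A^{-1}+o(1)$, except within $b_0$ steps of a block boundary. The exceptional times form a fraction $o(1)$ of the path. So $\Sigma_T\to m^{-1}\Sigma\int g^2$. Theorem \ref{th:edge} and $\sum_tv_i(t)\sim(T/m)\int g$ give the stated normal limit.
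\end{proof}

\end{document}
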